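\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\def\R{\mathbb{R}}
\def\U{\mathcal{U}}
\def\M{\mathcal{M}}
\def\Ham{\mathcal{H}}
\def\eps{\varepsilon}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{exmp}{Example}[section]
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}

\title{Value Functions and Generic Existence of Optimal Trajectories for Nonconvex Infinite Horizon Problems in Banach Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask from which initial states a discounted problem in a separable Banach space has an optimal trajectory, when the cost is strongly convex in the control, nonconvex in the state, and no compactness is available. The answer depends on the modulus of smoothness $\omega$ of the data. If $\int_0^1(s\omega(s))^{-1/2}ds=\infty$, a unique optimal trajectory issues from every point of a dense $G_\delta$ set. For unconstrained velocities a one-sided modulus suffices. For smooth control-affine systems the value function is moreover generically Fr\'echet differentiable, even if the space is not Asplund. For every modulus with a convergent integral we construct a $C^{1,\omega}$ potential on Hilbert space for which no arc is optimal on any time interval.

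\medskip\noindent
{\bfseries MSC2020 Subject Classification:} Primary: 49J27, 49J50, 49K40; Secondary: 49J52, 58B20, 91B62
\end{abstract}

\section{Introduction}
Growth models in which capital is spread over locations lead to discounted variational problems whose state lies in a function space. If the model is convex, weak compactness yields an optimal path. If the state space is finite dimensional, increasing returns of the kind studied by Skiba \cite{sk} do no harm either, because Tonelli's method needs convexity in the velocity only. When the problem is both infinite dimensional and nonconvex in the state, neither argument applies: the direct method gives only weak convergence, and the cost need not be weakly lower semicontinuous.

Frankowska and Sagara \cite{fs} derived necessary conditions for such problems in an arbitrary separable Banach space. They build the adjoint arc from two objects assumed to exist at the initial state: an optimal trajectory and a Dini--Hadamard subgradient of the value function $V$. They note that the second exists on a dense set. We ask whether the first does too, and whether a subgradient of $V$ can be made to produce it.

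For costs that are strongly convex in the control, the answer is decided by the condition
\begin{equation}\label{O}
\int_0^1\frac{ds}{\sqrt{s\,\omega(s)}}=\infty \tag{O}
\end{equation}
on the modulus of smoothness of the data in the state variable. We prove three results.

Firstly, if velocities are unconstrained and the integrand has supergradients with a modulus satisfying \eqref{O}, every proximal subgradient of $V$ produces a unique optimal trajectory (Theorem \ref{t1}). The integrand need not be differentiable in the state.

Secondly, for control-affine systems of class $C^{1,\omega}$ with \eqref{O}, the problem is well posed exactly where $V$ is Fr\'echet differentiable, and this happens on a dense $G_\delta$ set in \emph{every} separable Banach space (Theorem \ref{t2}). A Dini--Hadamard subgradient alone does not give existence (Example \ref{e1}).

Thirdly, both theorems fail completely for every modulus violating \eqref{O}. There is then a potential $U\in C^{1,\omega}(\ell^2)$ for which the integrand $\frac12|\dot x|^2+U(x)$ has no optimal trajectory from any initial state, at any discount rate (Theorem \ref{t3} and Corollary \ref{c1}). The same potential gives a complete Riemannian metric on $\ell^2$ in which no two distinct points are joined by a shortest curve.

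The closest existence results are those of Gomes and Nurbekyan \cite{gn1,gn2}. For $C^{1,1}$ Lagrangians on Hilbert space they obtain a unique minimizer at each point of Fr\'echet differentiability of $V$, and hence generically. This line of argument goes back to Ekeland and Lebourg \cite{el} and to Ekeland's generic Hopf--Rinow theorem for smooth metrics \cite{ek}. Plaut \cite{pl} proved an analogue of the latter under a one-sided curvature bound. For the link between well-posedness and differentiability of value functions, see Zolezzi \cite{zo}. Other authors restore existence by changing the integrand, the norm or the metric \cite{bz,iz,ma}, or by a Palais--Smale condition in finite dimensions \cite{cdz}. We keep the data fixed and move only the initial state. To our knowledge the one-sided theorem, the theorem in non-Asplund spaces and the sharp threshold are new.

On the negative side, Grossman \cite{gr} found a complete Hilbert manifold with a pair of points not joined by a minimal geodesic. First order differential equations without any solution were constructed by Godunov \cite{go}, by Shkarin \cite{sh} for every modulus with $\int_0^1ds/\omega(s)<\infty$, and by H\'ajek and Johanis \cite{hj}. The variational threshold is different. For $\omega(s)=s\log^\alpha(1/s)$ near $0$, Osgood's classical condition means $\alpha\le1$, whereas \eqref{O} means $\alpha\le2$. The integral in \eqref{O} is familiar from the strong maximum principle; see V\'azquez \cite{va}.

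Section 2 fixes notation. Section 3 states the existence theorems and Section 4 their sharpness. Section 5 treats a spatial growth model. The existence theorems are proved in Appendix I, and the potential $U$ is constructed in Appendix II.

\section{Preliminaries}
Throughout, $(E,\|\cdot\|)$ is a real separable Banach space and $(H,|\cdot|)$ is a real separable Hilbert space. For a locally Lipschitz $\varphi:E\to\R$ put
$$\varphi^-(x;v)=\liminf_{\theta\downarrow0}\frac{\varphi(x+\theta v)-\varphi(x)}{\theta},$$
which is continuous in $v$. The \emph{Dini--Hadamard subdifferential} $\partial^-\varphi(x)$ consists of the $x^*\in E^*$ with $\langle x^*,\cdot\rangle\le\varphi^-(x;\cdot)$. We call $x^*$ a \emph{Fr\'echet subgradient} if $\varphi(x+h)\ge\varphi(x)+\langle x^*,h\rangle-o(\|h\|)$. For $\varphi:H\to\R$, we call $\zeta\in H$ a \emph{proximal subgradient} at $x$ if $\varphi(x+h)\ge\varphi(x)+\langle\zeta,h\rangle-\Lambda|h|^2$ for some $\Lambda$ and all small $h$.

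\begin{thm}[{\cite[Chapter 1, Theorem 3.1]{clsw}}]\label{dens}
A lower semicontinuous function $\varphi:H\to\R$ has a proximal subgradient at every point of a dense set.
\end{thm}

A \emph{modulus} is a continuous concave function $\omega:\R_+\to\R_+$ with $\omega(0)=0$ and $\omega(s)\ge s$. The last requirement is a normalization, since adding $s$ to a nonzero concave $\omega$ does not affect \eqref{O}. A modulus is increasing and subadditive. Its primitive $\Omega(s)=\int_0^s\omega$ is superadditive, and for $\lambda\ge1$
\begin{equation}\label{mod}
\omega(\lambda s)\le\lambda\omega(s),\quad \lambda\Omega(s)\le\Omega(\lambda s)\le\lambda^2\Omega(s),\quad \tfrac12s^2\le\tfrac12s\omega(s)\le\Omega(s)\le s\omega(s).
\end{equation}
Thus \eqref{O} says that $\int_0^1\Omega^{-1/2}=\infty$. The function
$$\tau(s):=s/\sqrt{\Omega(s)}$$
is nondecreasing and smaller than $2$.

A map between Banach spaces is of class $C^{1,\omega}$ if it has a bounded Fr\'echet derivative with modulus of continuity $C\omega$. The letters $c,C$ denote positive constants that may change from line to line.

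We use two operators on $\ell^2$, namely $De_k=(4-1/k)e_k$ and the isometry $\Sigma e_k=e_{k+1}$, where $k\ge1$. They satisfy
\begin{equation}\label{shift}
3|y|\le|Dy|\le4|y|,\qquad |D\Sigma y|^2-|Dy|^2=\sum_kc_ky_k^2\quad\text{with all }c_k>0.
\end{equation}
Improving a curve by a shift along such a diagonal operator is the idea of Grossman's example \cite{gr}.

\section{Generic Existence for an Infinite Horizon Problem}
\subsection{The Problem}
Let $r>0$, let $K\subset H$ be nonempty, closed and convex, and let
$$\U=\{u\in L^2_{\rm loc}(\R_+,H)\mid u(t)\in K\text{ a.e.}\}.$$
The metric $\sum_n2^{-n}\min\{1,\|u_1-u_2\|_{L^2(0,n)}\}$ makes $\U$ complete and separable. Given $\xi\in E$, we minimize over $\U$ the cost
$$J(\xi,u)=\int_0^\infty e^{-rt}L(x(t),u(t))\,dt,\qquad \dot x=f(x,u),\quad x(0)=\xi.$$
The value function is $V(\xi)=\inf_uJ(\xi,u)$, and
$$\M_\eps(\xi)=\{u\in\U\mid J(\xi,u)\le V(\xi)+\eps\}.$$
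The problem is \emph{well posed at $\xi$} if every minimizing sequence converges in $\U$ to an optimal control. The optimal control then exists and is unique.

\subsection{Existence without Velocity Constraints}
Here $H$ is a dense subspace of $E$ with $\|\cdot\|\le|\cdot|$, $K=H$, and $f(x,u)=u$. The hypotheses are as follows.
\begin{description}
\item[$\mathbf{(H_1)}$] $L:E\times H\to\R_+$ is continuous, and for $\|h\|\le1$
$$|L(x+h,u)-L(x,u)|\le C(1+L(x,u))\|h\|.$$
\item[$\mathbf{(H_2)}$] For each $(x,u)$ there are $a,b\in H$ such that for all $h,k\in H$
$$L(x+h,u+k)\le L(x,u)+\langle a,h\rangle+\langle b,k\rangle+C\bigl(\Omega(|h|)+|k|^2\bigr).$$
\item[$\mathbf{(H_3)}$] $L(x,\cdot)-c|\cdot|^2$ is convex and differentiable, and for $h\in H$
$$|\nabla_uL(x+h,u)-\nabla_uL(x,u)|\le C|h|.$$
\end{description}
Hypothesis $\mathrm{(H_2)}$ is a uniform version of the superdifferentiability of the integrand assumed in \cite[Theorem 4.1]{fs}. For $E=H$ the hypotheses hold, with $\omega(s)=s$, for $L=\frac12|u|^2+\min\{1,\operatorname{dist}(x,Z)^2\}$ and any nonempty $Z\subset H$.

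\begin{thm}\label{t1}
Suppose that $\mathrm{(H_1)}$--$\mathrm{(H_3)}$ and \eqref{O} hold. Then $V$ is locally Lipschitz, and:
\begin{enumerate}[\rm(i)]
\item if $H\ni h\mapsto V(\xi+h)$ has a proximal subgradient at $0$, then the problem is well posed at $\xi$ and $\partial^-V(\xi)\ne\emptyset$;
\item such points $\xi$ are dense in $E$, and the set of all points of well-posedness is a dense $G_\delta$ subset of $E$.
\end{enumerate}
\end{thm}

\noindent
Subsection \ref{a1} contains the proof.

\begin{rem}
The assumptions of \cite[Subsection 2.4]{gn2} imply $\mathrm{(H_1)}$--$\mathrm{(H_3)}$ with $E=H$ and $\omega(s)=s$. In that smooth case existence holds at all Fr\'echet points, which we do not claim under the one-sided hypothesis $\mathrm{(H_2)}$.
\end{rem}

\subsection{Existence for Control Systems}
We now allow control constraints and nonlinear dynamics, as in \cite[Subsection 4.2]{fs}. No relation between $H$ and $E$ is assumed.
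\begin{description}
\item[$\mathbf{(H_4)}$] $K$ is bounded and $f(x,u)=f_0(x)+f_1(x)u$, where $f_0:E\to E$ and $f_1:E\to\mathcal L(H,E)$ are of class $C^{1,\omega}$. Moreover, $\gamma:=\sup_{E\times K}\|\nabla_xf\|<r$.
\item[$\mathbf{(H_5)}$] $L:E\times K\to\R$ is continuous and $L(0,\cdot)$ is bounded. The Fr\'echet derivative $\nabla_xL$ exists, is bounded, and satisfies
$$\|\nabla_xL(x_1,u_1)-\nabla_xL(x_2,u_2)\|\le C\bigl(\omega(\|x_1-x_2\|)+|u_1-u_2|\bigr).$$
\item[$\mathbf{(H_6)}$] $L(x,\cdot)-c|\cdot|^2$ is convex on $K$.
\end{description}

\begin{thm}\label{t2}
Suppose that $\mathrm{(H_4)}$--$\mathrm{(H_6)}$ and \eqref{O} hold. Then $V$ is Lipschitz, and for each $\xi\in E$ the following are equivalent:
\begin{enumerate}[\rm(i)]
\item $V$ has a Fr\'echet subgradient at $\xi$;
\item the problem is well posed at $\xi$;
\item $V$ is Fr\'echet differentiable at $\xi$.
\end{enumerate}
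These conditions hold on a dense $G_\delta$ subset of $E$.
\end{thm}

\noindent
Subsection \ref{a2} contains the proof.

\begin{rem}
If $E^*$ is separable, the genericity of (iii) follows from \cite{el}. If $E^*$ is not separable, a concave Lipschitz function may have no Fr\'echet subgradient anywhere. We therefore reverse the usual order: we prove generic existence first and deduce differentiability from it.

Smoothness of the data alone is not enough. Take $E=\ell^1$, $f=0$, $K$ the closed unit ball of $\ell^2$, and $L(x,u)=-\sum_nu_n^2\langle x_n^*,x\rangle$, where $(x_n^*)$ is a norming sequence of unit functionals. Then $\mathrm{(H_4)}$ and $\mathrm{(H_5)}$ hold with $\omega(s)=s$, but $V=-\|\cdot\|/r$ is nowhere Fr\'echet differentiable.
\end{rem}

\begin{exmp}\label{e1}
Let $E=H=\ell^2$, $r=1$, $K=\{|u|\le\frac12\}$, $f(x,u)=u$, and $L(x,u)=\frac12|u|^2+\exp(-|Dx|^2)$. The hypotheses of Theorem \ref{t2} hold with $\omega(s)=s$. We verify in Subsection \ref{a3} that $0\in\partial^-V(0)$, although no optimal trajectory starts at $0$. So (i) cannot be weakened to $\partial^-V(\xi)\neq\emptyset$.
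\end{exmp}

\section{Problems without Optimal Trajectories}
In this section $E=H$ is infinite dimensional and intervals are nondegenerate. An arc in $W^{1,2}(\Theta,H)$ is a \emph{minimizer} of an integral functional if it minimizes it among the arcs with the same endpoints.

\begin{thm}\label{t3}
If \eqref{O} fails, there is a bounded function $U:H\to\R_+$ of class $C^{1,\omega}$ with the following property. For every compact interval $\Theta$ and every continuous $b:\Theta\to(0,\infty)$, the functional
$$\int_\Theta\Bigl[\tfrac12|\dot x(t)|^2+b(t)U(x(t))\Bigr]dt$$
has no minimizer, whatever the endpoints.
\end{thm}

\noindent
The proof occupies Appendix II.

\begin{cor}\label{c1}
With this $U$, let $\lambda,r>0$, $f(x,u)=u$ and $L(x,u)=\frac12|u|^2+\lambda U(x)$. Let $K$ be either $H$ or a ball $\{|u|\le\mu\}$ with $\mu\ge\lambda\operatorname{Lip}(U)/r$. Then no initial state admits an optimal control. Consequently, each of Theorems \ref{t1} and \ref{t2} is valid for a modulus $\omega$ if and only if $\omega$ satisfies \eqref{O}.
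\end{cor}

\begin{proof}
Let $K=H$. An optimal trajectory is a minimizer on $[0,1]$. In the time variable $t'=(e^{rt}-1)/r$ it becomes a minimizer of the functional in Theorem \ref{t3} with $b(t')=\lambda(1+rt')^{-2}$, which is impossible.

Now let $u$ be any control of finite cost and $v$ its pointwise projection onto the ball. Then $\frac12|u|^2-\frac12|v|^2\ge\mu|u-v|$, so Fubini's theorem gives
$$J(\xi,u)-J(\xi,v)\ge\bigl(\mu-\lambda\operatorname{Lip}(U)/r\bigr)\int_0^\infty e^{-rt}|u-v|\,dt\ge0.$$
Hence a control that is optimal for the ball is optimal for $K=H$. Finally, the two problems satisfy $\mathrm{(H_1)}$--$\mathrm{(H_3)}$ and $\mathrm{(H_4)}$--$\mathrm{(H_6)}$ respectively.
\end{proof}

\begin{rem}
Take $\mu<r$ and $\lambda$ small, and replace $\frac12|u|^2$ by $\mu|u|-\frac12\mu^2$ outside $K$. The integrand $e^{-rt}L$ and the constant velocity set $K$ then meet all the standing hypotheses of \cite{fs}, and the interiority condition there holds along every admissible arc. Yet the necessary conditions have no optimal trajectory to apply to.
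\end{rem}

\begin{cor}
If \eqref{O} fails, then $(1+U(x))|dx|^2$ is a complete $C^{1,\omega}$ Riemannian metric on $H$ in which no two distinct points are joined by a shortest curve.
\end{cor}

\begin{proof}
The metric is uniformly equivalent to the flat one, hence complete. Parametrize a shortest curve so that $\frac12|\dot x|^2=1+U(x)$. Every arc $z$ satisfies $\frac12|\dot z|^2+1+U(z)\ge\sqrt{2(1+U(z))}\,|\dot z|$, with equality for $z=x$. So $x$ is a minimizer for $b=1$, contrary to Theorem \ref{t3}.
\end{proof}

\section{An Application: Spatial Growth with Technology Choice}
Let $x(t,\theta)$ be the net capital at location $\theta\in[0,1]$, with no sign constraint. Let $(Ax)(\theta)=\int_0^1k(\theta,\theta')x(\theta')d\theta'$ be the spillover that this location receives, where $k$ is bounded and measurable. Each location uses the best of countably many technologies, so its output is
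$$F(a,a',\theta)=\sup_jF_j(a,a',\theta).$$
Assume that each $F_j$ is measurable in $\theta$ and $C^2$ in $(a,a')$, and that the $F_j$ and their derivatives up to order two are uniformly bounded. With quadratic adjustment costs, the planner maximizes
$$\int_0^\infty e^{-rt}\int_0^1\Bigl[F(x,Ax,\theta)-\tfrac12(\partial_tx)^2\Bigr]d\theta\,dt.$$
In general aggregate output is neither concave, nor differentiable, nor weakly upper semicontinuous.

Take $E=L^1(0,1)$, $H=L^2(0,1)$ and
$$L(x,u)=\tfrac12|u|^2+\sup|F|-\int_0^1F(x,Ax,\theta)\,d\theta.$$
Hypotheses $\mathrm{(H_1)}$ and $\mathrm{(H_3)}$ are clear. The function $F+C(a^2+a'^2)$ is convex in $(a,a')$. Hence $h\mapsto L(x+h,u)-C|h|^2$ is concave and continuous on $H$ for a larger $C$, which gives $\mathrm{(H_2)}$ with $\omega(s)=s$. By Theorem \ref{t1}, every initial profile in a dense $G_\delta$ subset of $L^1(0,1)$ has a unique optimal investment plan, and all maximizing sequences converge to it in $L^2_{\rm loc}(\R_+,H)$.

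\appendix
\section{Appendix I}
\subsection{Proof of Theorem \ref{t1}}\label{a1}
We have $0\le V(\xi)\le L(\xi,0)/r$. For controls of finite cost and $\|h\|\le1$, $\mathrm{(H_1)}$ gives
$$|J(\xi+h,u)-J(\xi,u)|\le C\bigl(r^{-1}+J(\xi,u)\bigr)\|h\|.$$
Hence $V$ is locally Lipschitz, and for each $\eps>0$
\begin{equation}\label{near}
\M_\eps(\xi')\subset\M_{2\eps}(\xi)\quad\text{for all $\xi'$ close to $\xi$}.
\end{equation}
So $d_0(\xi):=\lim_{\eps\downarrow0}\operatorname{diam}\M_\eps(\xi)$ is upper semicontinuous and $\{d_0=0\}$ is a $G_\delta$ set. It is the set of points of well-posedness, because $\U$ is complete and $J(\xi,\cdot)$ is lower semicontinuous by Fatou's lemma.

The points in (i) are dense, by Theorem \ref{dens} applied to the functions $h\mapsto V(\xi_0+h)$. Let $\xi$ be such a point and $\zeta$ a proximal subgradient. Then $\langle\zeta,h\rangle\le V^-(\xi;h)\le C\|h\|$ on $H$, so $\zeta$ extends to an element of $\partial^-V(\xi)$.

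It remains to prove $d_0(\xi)=0$. Since $V\ge0$, we may enlarge $\Lambda$ so that
\begin{equation}\label{prox}
V(\xi+h)\ge V(\xi)+\langle\zeta,h\rangle-\Lambda|h|^2\quad\text{for all }h\in H.
\end{equation}
Fix $T>0$. The constants below may depend on $T$ and $\Lambda$, but not on $\eps$ or $\lambda$.

\smallskip\noindent\emph{Step 1: an approximate adjoint arc.}
Let $u\in\M_\eps(\xi)$ have trajectory $x$. The set of $(x,u,a,b)$ described in $\mathrm{(H_2)}$ is closed. The measurable selection theorem \cite[Theorem III.22]{cv} therefore gives measurable $a(t),b(t)$ along $(x(t),u(t))$, and necessarily $b=\nabla_uL(x,u)$. We have $|a|\le C(1+L)$ by $\mathrm{(H_1)}$, and $|b|^2\le CL$ by $\mathrm{(H_2)}$ and $L\ge0$. So $a\in L^1_{\rm loc}$ and $b\in L^2_{\rm loc}$. Following the construction in \cite{fs}, put
$$p(t)=\int_0^te^{-rs}a(s)\,ds-\zeta,\qquad q(t)=e^{-rt}b(t)-p(t).$$
For every $w\in W^{1,2}([t_0,t_1],H)$, $\mathrm{(H_2)}$ gives
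\begin{equation}\label{var}
\begin{aligned}
&\int_{t_0}^{t_1}e^{-rt}\bigl[L(x+w,u+\dot w)-L(x,u)\bigr]dt\\
&\qquad\le\bigl[\langle p,w\rangle\bigr]_{t_0}^{t_1}+\int_{t_0}^{t_1}\bigl[\langle q,\dot w\rangle+C\Omega(|w|)+C|\dot w|^2\bigr]dt.
\end{aligned}
\end{equation}
Apply this on $[0,T+2]$ with $w(T+2)=0$, and bound the cost of the perturbed arc from below by \eqref{prox}. The terms $\langle\zeta,w(0)\rangle$ cancel, and \eqref{mod} yields
$$-\int_0^{T+2}\langle q,\dot w\rangle\,dt\le\eps+C\Omega(\|\dot w\|_{L^2}).$$
Since $\dot w\in L^2$ is arbitrary,
\begin{equation}\label{q}
\|q\|_{L^2(0,T+2)}\le\delta(\eps):=\inf_{s>0}\frac{\eps+C\Omega(s)}{s}\longrightarrow0\quad\text{as }\eps\downarrow0.
\end{equation}

\smallskip\noindent\emph{Step 2: exchanging tails.}
This step is in the spirit of Mather's crossing lemma \cite{mat}. Let $u_1,u_2\in\M_\eps(\xi)$, with associated $x_i,b_i,p_i,q_i$. Put $z=x_2-x_1$, an arc in $H$. Fix $\lambda>0$ and $t\in[0,T]$, and set
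$$s=s(t):=|z(t)|+\lambda,\qquad\tau=\tau(s),\qquad\chi(t')=(1-|t'-t|/\tau)^+.$$
For $k\in H$ with $|k|=s$, consider the two arcs
$$\hat x=\begin{cases}x_1+\chi\,(z(t)+k)&\text{on }[0,t],\\ x_2+\chi\,k&\text{on }[t,\infty),\end{cases}\qquad
\check x=\begin{cases}x_2&\text{on }[0,t],\\ x_1+\chi\,z(t)&\text{on }[t,\infty).\end{cases}$$
Both are continuous at $t$. They start at $\xi+h$ and $\xi$ respectively, where $h=\chi(0)(z(t)+k)$. By \eqref{prox}, the sum of their costs is at least $2V(\xi)+\langle\zeta,h\rangle-4\Lambda s^2$. By \eqref{var} on the three perturbed pieces and by \eqref{q}, it is at most
$$2V(\xi)+2\eps+\langle\zeta,h\rangle+\langle p_1(t)-p_2(t),k\rangle+C\bigl(\delta(\eps)s\tau^{-1/2}+\tau\Omega(s)+s^2/\tau\bigr).$$
Here $\tau\Omega(s)=s^2/\tau=s\sqrt{\Omega(s)}\ge s^2/2$. Comparing the two bounds and optimizing over $k$, we obtain
\begin{equation}\label{cross}
|p_2(t)-p_1(t)|\le C\sqrt{\Omega(s(t))}+2\eps/\lambda+C\delta(\eps)\tau(\lambda)^{-1/2}.
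\end{equation}

\smallskip\noindent\emph{Step 3: conclusion.}
For fixed $\lambda$ and small $\eps$, the last two terms of \eqref{cross} add up to at most $\sqrt{\Omega(\lambda)}$. By $\mathrm{(H_3)}$, $c|\dot z|\le|b_2-b_1|+C|z|$. Therefore
\begin{equation}\label{zdot}
\dot s\le|\dot z|\le C\bigl(\sqrt{\Omega(s)}+|q_1|+|q_2|\bigr)\quad\text{a.e.\ on }[0,T].
\end{equation}
Divide by $\sqrt{\Omega(s)}\ge\sqrt{\Omega(\lambda)}$ and integrate, using $s(0)=\lambda$. For small $\eps$ and all $t\le T$,
$$\int_\lambda^{s(t)}\Omega^{-1/2}\le CT+\frac{C\delta(\eps)}{\sqrt{\Omega(\lambda)}}\le CT+1.$$
By \eqref{O}, $\sup_{[0,T]}s$ is then as small as we wish, provided that first $\lambda$ and then $\eps$ are chosen small. By \eqref{q} and \eqref{zdot}, so is $\|u_1-u_2\|_{L^2(0,T)}$. Since $T$ is arbitrary, $d_0(\xi)=0$. \qed

\subsection{Proof of Theorem \ref{t2}}\label{a2}
Trajectories satisfy $\|x(t)\|\le(\|\xi\|+Ct)e^{\gamma t}$. So $J$ is finite and, by dominated convergence, continuous on $E\times\U$. To $(\xi,u)$ we attach the solution $\Phi$ of $\dot\Phi=\nabla_xf(x,u)\Phi$, $\Phi(0)=\mathrm{Id}$, which satisfies $\|\Phi(t)^{\pm1}\|\le e^{\gamma t}$, and
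$$g(t)=\int_0^te^{-rs}\Phi(s)^*\nabla_xL(x(s),u(s))\,ds\in E^*,\qquad S(t)=\Phi(t)^{-1}f_1(x(t))\in\mathcal L(H,E).$$
The limit $P(\xi,u):=g(\infty)$ exists uniformly in $(\xi,u)$ and is bounded by a constant $R$. It is the Fr\'echet derivative of $J(\cdot,u)$ at $\xi$. In particular $V$ is Lipschitz and \eqref{near} holds.

By $\mathrm{(H_4)}$, $\nabla_xf$ obeys the same inequality as $\nabla_xL$ in $\mathrm{(H_5)}$. Consider two pairs $(\xi_i,u_i)$ with $\xi_i$ in a bounded set, and put $m(t)=\|\xi_1-\xi_2\|+\int_0^t|u_1-u_2|$. On each interval $[0,T]$, Gronwall's inequality gives
\begin{equation}\label{gr}
\begin{aligned}
\|x_1(t)-x_2(t)\|&\le Cm(t),\\
\|S_1(t)-S_2(t)\|+\|g_1(t)-g_2(t)\|&\le C\Bigl(m(t)+\int_0^t\omega(m)\Bigr).
\end{aligned}
\end{equation}
Hence $P$ is norm continuous on $E\times\U$, and the maps $P(\cdot,u)$ are uniformly equicontinuous on bounded sets. Consequently
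\begin{equation}\label{equi}
J(\xi+h,u)=J(\xi,u)+\langle P(\xi,u),h\rangle+o(\|h\|),
\end{equation}
uniformly in $u$ and in bounded $\xi$.

The map $(\xi,u,t)\mapsto S(t)$ is norm continuous as well. Its range $\mathcal S\subset\mathcal L(H,E)$ is therefore \emph{separable in the operator norm}. This fact will replace the separability of $E^*$.

Fix $\xi$ and $T$. For $u\in\U$ and $\pi\in E^*$ with $\|\pi\|\le R$, define
\begin{align*}
\Ham(t,v)&=\langle g(t)-\pi,S(t)v\rangle-e^{-rt}L(x(t),v),\\
\mathcal E(u,\pi)&=\int_0^T\Bigl[\sup_{v\in K}\Ham(t,v)-\Ham(t,u(t))\Bigr]dt.
\end{align*}
Thus $\mathcal E(u,\pi)$ measures how far $u$ is from satisfying the maximum principle with the adjoint arc that starts at $-\pi$.

\begin{lem}\label{l1}
\begin{enumerate}[\rm(a)]
\item For every such $\pi$, $\inf_{u\in\U}\mathcal E(u,\pi)=0$.
\item $\sup\{\mathcal E(u,P(\xi,u))\mid u\in\M_\eps(\xi)\}\to0$ as $\eps\downarrow0$.
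\item For every $\eta>0$ there is $\delta>0$ such that $\int_0^T|u_1-u_2|\le\eta$ whenever
$$\mathcal E(u_1,\pi_1)+\mathcal E(u_2,\pi_2)+\int_0^T|S_1(t)^*(\pi_1-\pi_2)|\,dt\le\delta.$$
\end{enumerate}
\end{lem}

\begin{proof}
(a) The function $\Ham(\cdot,v)$ is Lipschitz on $[0,T]$, with a rank independent of $u,v,\pi$. Take a partition of mesh $\delta$. On each of its intervals, let $v(\cdot)$ be a constant that maximizes $\Ham$ at the left endpoint up to an error $\delta$. Then
\begin{equation}\label{step}
\Ham(t,v(t))\ge\sup_K\Ham(t,\cdot)-C\delta\quad\text{on }[0,T].
\end{equation}
Since $\Ham(t,\cdot)$ depends only on $u|_{[0,t]}$, we can make this choice inductively with $u=v$. This proves (a).

(b) Let $u\in\M_\eps(\xi)$, $\pi=P(\xi,u)$, $v\in\U$ and $\theta\in(0,1)$. Put $u_\theta=u+\theta(v-u)$ on $[0,T]$ and $u_\theta=u$ afterwards. All remainders below are uniform in $u$ and $v$. By $\mathrm{(H_4)}$ and Gronwall's inequality, $x_\theta=x+\theta w+o(\theta)$ on $[0,T]$, where $w(t)=\Phi(t)\int_0^tS(v-u)$. By $\mathrm{(H_5)}$ and convexity,
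$$L(x_\theta,u_\theta)-L(x,u)\le\theta\bigl[L(x,v)-L(x,u)+\langle\nabla_xL(x,u),w\rangle\bigr]+o(\theta).$$
By \eqref{equi} at $x(T)$, the cost incurred after time $T$ changes by
$$\theta\langle\pi-g(T),\Phi(T)^{-1}w(T)\rangle+o(\theta).$$
Fubini's theorem gives
$$\int_0^Te^{-rt}\langle\nabla_xL(x,u),w\rangle\,dt=\int_0^T\langle g(T)-g,S(v-u)\rangle\,dt.$$
Adding up, we find
$$-\eps\le J(\xi,u_\theta)-J(\xi,u)\le-\theta\int_0^T\bigl[\Ham(t,v(t))-\Ham(t,u(t))\bigr]dt+o(\theta).$$
Choose $v$ as in \eqref{step} and let $\delta\downarrow0$. Then $\mathcal E(u,\pi)\le\eps/\theta+o(\theta)/\theta$, and $\theta=\sqrt\eps$ gives (b).

(c) Let $\phi\ge0$ be the sum of the integrands of $\mathcal E(u_1,\pi_1)$ and $\mathcal E(u_2,\pi_2)$. Test both suprema with $(u_1+u_2)/2$. By $\mathrm{(H_6)}$,
$$ce^{-rT}|u_1-u_2|^2\le2\phi+(\Ham_1-\Ham_2)(t,u_1)-(\Ham_1-\Ham_2)(t,u_2).$$
By $\mathrm{(H_5)}$, $L(x_1,\cdot)-L(x_2,\cdot)$ is Lipschitz of rank $C\|x_1-x_2\|$. In view of \eqref{gr}, $(\Ham_1-\Ham_2)(t,\cdot)$ is therefore Lipschitz of rank
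$$|S_1(t)^*(\pi_1-\pi_2)|+C\Bigl(m(t)+\int_0^t\omega(m)\Bigr).$$
It follows that
$$\dot m=|u_1-u_2|\le C\Bigl(m+\int_0^t\omega(m)+|S_1^*(\pi_1-\pi_2)|+\sqrt\phi\Bigr).$$
For $\delta\le1$, the last two terms have integral at most $C\sqrt\delta$. Since $m(0)=0$, Gronwall's inequality yields
$$m(t)\le n(t):=C_1\Bigl(\sqrt\delta+\int_0^t\!\!\int_0^s\omega(m)\Bigr)$$
with $C_1$ independent of $\delta$. Now $\ddot n\le C_1\omega(n)$, $\dot n\ge0$ and $\dot n(0)=0$, so $\dot n^2\le2C_1\Omega(n)$. Hence
$$\int_{C_1\sqrt\delta}^{n(T)}\Omega^{-1/2}\le T\sqrt{2C_1}.$$
By \eqref{O}, $n(T)\le\eta$ if $\delta$ is small enough.
\end{proof}

For $S\in\mathcal L(H,E)$ define
$$d_S(\xi)=\lim_{\eps\downarrow0}\operatorname{diam}\{S^*P(\xi,u)\mid u\in\M_\eps(\xi)\}.$$

\begin{lem}\label{l2}
If $d_S(\xi)=0$ for every $S\in\mathcal S$, the problem is well posed at $\xi$.
\end{lem}

\begin{proof}
Let $(u_n)$ be a minimizing sequence, $\pi_n=P(\xi,u_n)$, and $\pi$ a weak$^*$ cluster point of $(\pi_n)$. For each $S\in\mathcal S$ the sequence $(S^*\pi_n)$ is Cauchy, so it converges to $S^*\pi$ in norm.

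Fix $T$ and $\eta$, and take $\delta$ from Lemma \ref{l1}(c). By (a) there is a control $\bar u$ with $\mathcal E(\bar u,\pi)\le\delta/2$. Its operators $\bar S(t)$ belong to $\mathcal S$ and do not depend on $n$. Hence $\int_0^T|\bar S^*(\pi-\pi_n)|\to0$ by dominated convergence. Also $\mathcal E(u_n,\pi_n)\to0$ by (b). So (c) gives $\int_0^T|u_n-\bar u|\le\eta$ for all large $n$.

Thus $(u_n)$ is Cauchy in every $L^1(0,T)$, and hence in $\U$ because $K$ is bounded. Its limit is optimal by the continuity of $J$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t2}]
(i)$\Rightarrow$(ii). Let $x^*$ be a Fr\'echet subgradient and $u\in\M_\eps(\xi)$. Since $V(\xi+h)\le J(\xi+h,u)$, \eqref{equi} gives
\begin{equation}\label{sm}
\langle x^*-P(\xi,u),h\rangle\le\eps+o(\|h\|).
\end{equation}
Taking the supremum over $\|h\|=\sqrt\eps$ shows that $P(\xi,u)\to x^*$ in norm, uniformly on $\M_\eps(\xi)$, as $\eps\downarrow0$. Lemma \ref{l2} applies.

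(ii)$\Rightarrow$(iii). Let $\bar u$ be optimal. By \eqref{equi}, $V(\xi+h)\le V(\xi)+\langle P(\xi,\bar u),h\rangle+o(\|h\|)$. Given nonzero $h_n\to0$, choose $u_n\in\M_{\|h_n\|^2}(\xi+h_n)$. This is a minimizing sequence at $\xi$, and by \eqref{equi}
\begin{equation}\label{low}
V(\xi+h_n)\ge V(\xi)+\langle P(\xi,u_n),h_n\rangle-o(\|h_n\|).
\end{equation}
By (ii), $P(\xi,u_n)\to P(\xi,\bar u)$ in norm, which proves (iii). The implication (iii)$\Rightarrow$(i) is trivial.

It remains to prove genericity. For a single operator $S$ we argue as Ekeland and Lebourg \cite{el} do. The function $d_S$ is upper semicontinuous, by \eqref{near} and the equicontinuity of the maps $P(\cdot,u)$. Given $\xi_0$, Theorem \ref{dens} provides arbitrarily small $h_0\in H$ at which $h\mapsto V(\xi_0+Sh)$ has a proximal subgradient $\zeta$. At $\xi=\xi_0+Sh_0$ we obtain, as in \eqref{sm},
$$\langle\zeta-S^*P(\xi,u),h\rangle\le\eps+o(|h|)\quad\text{for }u\in\M_\eps(\xi),$$
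and so $d_S(\xi)=0$. Thus $\{d_S=0\}$ is a dense $G_\delta$ set.

Intersect these sets over a countable dense subset of $\mathcal S$. Since $|d_S-d_{S'}|\le2R\|S-S'\|$, the hypothesis of Lemma \ref{l2} holds on the intersection, which is a dense $G_\delta$ set by Baire's theorem.
\end{proof}

\subsection{Verification of Example \ref{e1}}\label{a3}
Trajectories from $0$ satisfy $|x(t)|\le t/2$, so \eqref{shift} gives
\begin{equation}\label{gain}
J(0,u)-J(0,\Sigma u)\ge\int_0^\infty e^{-t-4t^2}\sum_kc_kx_k(t)^2\,dt.
\end{equation}
Hence no nonzero control is optimal. The zero control is not optimal either. Indeed, the control equal to $\theta e_1$ on $[0,1]$ and to $0$ afterwards changes the cost by at most $(\frac12-\frac9e)\theta^2+o(\theta^2)$.

Along any minimizing sequence $(u_n)$, \eqref{gain} forces each coordinate of the trajectory to tend to $0$ in $L^2_{\rm loc}$. Since
$$\langle P(0,u),e_k\rangle=-2(4-1/k)^2\int_0^\infty e^{-t-|Dx|^2}x_k\,dt,$$
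the bounded sequence $P(0,u_n)$ tends weakly to $0$. Inequality \eqref{low} does not use well-posedness. With $h_n=\theta_nv$ and $\theta_n\downarrow0$ it gives $V^-(0;v)\ge0$ for every $v$. \qed

\section{Appendix II}
Assume that \eqref{O} fails. Then
\begin{equation}\label{psi}
\tau(\rho)\le\Psi(\rho):=\int_0^\rho\Omega^{-1/2}\longrightarrow0\quad\text{as }\rho\downarrow0.
\end{equation}
We first exclude minimizers over one prescribed interval, by digging narrow valleys around a separated family of affine subspaces. Whatever its endpoints, a minimizer must stay in one valley for a definite time. By \eqref{psi} it then reaches the floor of that valley, and from there it can always be improved.

\subsection{A Potential for One Interval}
\begin{lem}\label{block}
There is $C_0\ge1$, depending only on $\omega$, such that for every compact interval $I$ and every $M\ge1$ there is $W\in C^1(\R\times\ell^2)$ with the following properties.
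\begin{enumerate}[\rm(a)]
\item $|W|\le C_0$, $|\nabla W|\le C_0$, $\nabla W$ has modulus $C_0\omega$, and $\partial_sW(s,x)=0$ for $s\notin I$.
\item Let $\sigma$ be a bijection of an interval $\Theta$ onto $I$ such that $\sigma$ and $\sigma^{-1}$ are Lipschitz of rank $M$. Let $b:\Theta\to[1/M,M]$ be continuous. Then
$$\int_\Theta\Bigl[\tfrac12|\dot x|^2+b(t)W(\sigma(t),x)\Bigr]dt$$
has no minimizer.
\end{enumerate}
\end{lem}

\begin{proof}
\emph{Parameters.} Divide $I$ into $N\ge1600M(26+4M)$ equal cells. Choose a smooth $\beta:\R\to[\frac1{32},1]$ that equals $\frac1{32}$ outside the middle thirds of the cells, and equals $1$ on some subinterval of each middle third. Choose $\rho\in(0,1)$ with
\begin{equation}\label{rho}
2\sqrt M\,\Psi(\rho)<\frac{|I|}{3NM},
\end{equation}
and put $\tau=\tau(\rho)$ and $\eta=\rho^2/\tau=\tau\Omega(\rho)$. Finally choose $\delta\in(0,\rho)$ with $2M^2|I|\Omega(\delta)\le\eta$. We shall decrease $\delta$ once more in the proof of (a).

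\smallskip\noindent\emph{Construction.} For $a>0$ let
$$G_a(s)=\int_0^s\omega\bigl(\min\{s',(2a-s')^+\}\bigr)\,ds'.$$
This function equals $\Omega$ on $[0,a]$, increases strictly on $[0,2a]$, and equals $2\Omega(a)$ on $[2a,\infty)$. For $y\in\ell^2$ put
$$\varphi(y)=G_\delta(|Dy|)-G_\delta(|y|),\qquad w(s,y)=G_\rho(|y|)-\beta(s)\varphi(y).$$
Then $0\le\varphi\le2\Omega(\delta)$, $w(s,0)=0$, and $w(s,y)=2\Omega(\rho)$ for $|y|\ge2\rho$.

Let $Q_n$ be the orthogonal projection onto the closed span of $\{e_k\mid k\ge n\}$, and set
$$y_n(x)=Q_nx-5\rho e_n,\qquad d(x)=\inf_n|y_n(x)|.$$
For $n<m$, the $m$-th coordinates of $y_n(x)$ and $y_m(x)$ differ by $5\rho$. Hence
\begin{equation}\label{sep}
|y_n(x)|+|y_m(x)|\ge5\rho\qquad(n\ne m).
\end{equation}
Define
$$W(s,x)=2\Omega(\rho)+\sum_n\bigl[w(s,y_n(x))-2\Omega(\rho)\bigr].$$
By \eqref{sep}, each point has a neighborhood on which at most one summand is nonzero. Also $W(s,x)=w(s,y_n(x))$ whenever $|y_n(x)|\le2\rho$, and
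\begin{equation}\label{Wb}
G_\rho(d(x))-2\Omega(\delta)\le W(s,x)\le2\Omega(\rho).
\end{equation}

\smallskip\noindent\emph{Proof of \textup{(a)}.} We have $0\le G_a'\le\min\{\omega,\omega(a)\}$, and $G_a'$ has modulus $\omega$. Let $|y|\ge|y'|$, $y\ne0$, and $\kappa=|y-y'|$. The gradients of $G_a(|\cdot|)$ at $y$ and $y'$ differ by at most
$$\omega(\kappa)+2\omega(|y|)\min\{1,\kappa/|y|\}\le3\omega(\kappa).$$
So $\nabla\varphi$ has modulus $51\omega$ and is bounded by $5\omega(\delta)$.

Apart from $\beta$ times the increment of $\nabla\varphi$, the terms in an increment of $\nabla(\beta\varphi)$ over a distance $\kappa$ are at most $C_\beta(\omega(\delta)+\Omega(\delta))\kappa$, where $C_\beta$ depends only on $\beta$. Hence, for small $\delta$, $\nabla w$ has modulus $55\omega$ and is bounded by $\omega(1)+1$. An increment of $\nabla W$ involves at most two summands, so $\nabla W$ has modulus $110\omega$. Together with \eqref{Wb} and the choice of $\beta$, this proves (a).

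\smallskip
To prove (b), suppose that $x$ is a minimizer. By the Euler--Lagrange equation, $x$ is of class $C^2$ and $\ddot x=b\nabla_xW(\sigma,x)$. By \eqref{rho}, the preimage under $\sigma$ of a third of a cell is longer than $2\sqrt M\,\Psi(\rho)\ge2\tau$.

\smallskip\noindent\emph{Step 1: a cell of small excess.}
Let $\bar x$ be the affine arc with the same endpoints as $x$, and let $v$ be its velocity. On arcs with these endpoints, $\int|\dot x|^2$ and $\int|\dot x-v|^2$ differ by a constant.

Put $\chi(t)=\min\{1,\operatorname{dist}(t,\partial\Theta)/\tau\}$ and compare $x$ with $\tilde x=\bar x-\chi\,y_n(\bar x)$. Where $\chi=1$ we have $y_n(\tilde x)=0$, and so $W(\sigma,\tilde x)=0$. As $n\to\infty$, $|\dot{\tilde x}-v|\to5\rho|\dot\chi|$ uniformly. Therefore
$$\int_\Theta\Bigl[\tfrac12|\dot x-v|^2+bW(\sigma,x)\Bigr]dt\le\frac{25\rho^2}{\tau}+4M\tau\Omega(\rho)=(25+4M)\eta.$$
By \eqref{Wb}, $|\Theta|\le M|I|$ and the choice of $\delta$,
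$$\int_\Theta\Bigl[\tfrac12|\dot x-v|^2+bG_\rho(d(x))\Bigr]dt\le(26+4M)\eta.$$
The integrand is nonnegative. By the choice of $N$, the preimage $\Theta'$ of some cell therefore satisfies
\begin{equation}\label{cell}
\int_{\Theta'}|\dot x-v|^2dt\le\frac{\eta}{800},\qquad\int_{\Theta'}G_\rho(d(x))\,dt\le\frac{\eta}{1600}.
\end{equation}

\smallskip\noindent\emph{Step 2: for some $n$, $|y_n(x)|<\rho$ throughout $\Theta'$.}
Let $\Delta\subset\Theta'$ be an interval of length $\tau$. By \eqref{cell} and the Cauchy--Schwarz inequality, $x$ stays on $\Delta$ within $\rho/\sqrt{800}<\rho/20$ of an affine arc $l$ with velocity $v$. Since $G_\rho(\rho/20)\ge\Omega(\rho)/400$, \eqref{cell} also shows that the set where $d(x)\ge\rho/20$ has measure at most $\tau/4$. Put
$$A_n=\{t\in\Delta\mid|y_n(l(t))|<\rho/10\},\qquad B_n=\{t\in\Delta\mid|y_n(l(t))|<\rho/2\}.$$
Then $\sum_n|A_n|\ge3\tau/4$, and the $B_n$ are disjoint by \eqref{sep}.

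Suppose that $A_n\ne\emptyset$ and $B_n\ne\Delta$. The affine arc $y_n(l)$ then has a constant speed $\nu>0$, and $|A_n|\le\rho/(5\nu)$. Within $\Delta$ its norm takes a value below $\rho/10$ and a value at least $\rho/2$, so $|B_n|\ge2\rho/(5\nu)$. Thus $|A_n|\le|B_n|/2$.

If no $B_n$ were equal to $\Delta$, we would get $\sum_n|A_n|\le\tau/2$, which is false. So $B_n=\Delta$ for some $n$, and $|y_n(x)|<\rho$ on $\Delta$. By \eqref{sep}, overlapping intervals $\Delta$ give the same $n$. This proves the claim. From now on we write $y=y_n(x)$.

\smallskip\noindent\emph{Step 3: $y$ has a zero over each outer third of the cell.}
By \eqref{mod} and \eqref{shift}, $\langle\nabla\varphi(y),y\rangle\le\omega(|Dy|)|Dy|\le16\,\omega(|y|)|y|$. On the preimage $\Theta''$ of a closed outer third we have $\beta(\sigma)=\frac1{32}$, and hence
$$\langle\ddot y,y\rangle=b\,\langle\nabla_yw(\sigma,y),y\rangle\ge\frac{\omega(|y|)|y|}{2M}.$$
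Suppose that $\varrho:=|y|$ is positive on $\Theta''$. Then $\ddot\varrho\ge\langle\ddot y,y\rangle/\varrho\ge\omega(\varrho)/(2M)$. Let $\varrho$ attain its minimum $\varrho_0$ over $\Theta''$ at $t_0$. On either side of $t_0$ the function $\varrho$ is strictly monotone, and integration gives
$$M\dot\varrho^2\ge\Omega(\varrho)-\Omega(\varrho_0)\ge\Omega(\varrho-\varrho_0).$$
Since $\varrho<\rho$, each side has length at most $\sqrt M\,\Psi(\rho)$. This contradicts $|\Theta''|>2\sqrt M\,\Psi(\rho)$.

\smallskip\noindent\emph{Step 4: improving $x$.}
By Step 3, $y$ vanishes at both ends of an interval $[t_1,t_2]\subset\Theta'$ that contains the preimage of the middle third. Let $\tilde y$ be any arc in $Q_n\ell^2$ that vanishes at $t_1$ and $t_2$ and satisfies $|\tilde y|<\rho$. On $[t_1,t_2]$ we may replace $x$ by $x-y+\tilde y$. The kinetic term splits orthogonally, so among such arcs $y$ minimizes
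$$\mathcal A(\tilde y)=\int_{t_1}^{t_2}\Bigl[\tfrac12|\dot{\tilde y}|^2+b\,w(\sigma,\tilde y)\Bigr]dt.$$

The arc $\Sigma y$ is admissible and has the same norm and speed as $y$. By \eqref{shift}, $\varphi(\Sigma y)\ge\varphi(y)$, with strict inequality where $0<|y|<\delta/2$. If $y\not\equiv0$ on $[t_1,t_2]$, such times fill an interval, by continuity. Since $\beta>0$, this would give $\mathcal A(\Sigma y)<\mathcal A(y)$. So $y\equiv0$ and $\mathcal A(y)=0$.

On the other hand, where $\beta=1$ and $|\tilde y|\le\delta/4$, \eqref{mod} and \eqref{shift} give
$$w=2\Omega(|\tilde y|)-\Omega(|D\tilde y|)\le-\Omega(|\tilde y|).$$
Take a nonzero smooth function $\psi$ with $0\le\psi\le1$, supported in a subinterval of $(t_1,t_2)$ on which $\beta(\sigma)=1$. For small $\theta>0$,
$$\mathcal A(\theta\psi e_n)\le\frac{\theta^2}2\int\dot\psi^2-\frac{\Omega(\theta)}M\int\psi^2<0,$$
because $\theta^2/\Omega(\theta)=\tau(\theta)^2\to0$ by \eqref{psi}. This contradiction proves (b).
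\end{proof}

\subsection{Proof of Theorem \ref{t3}}
We give each rational interval its own coordinate blocks and use one further coordinate as a clock. Both devices, and the use of tail projections, appear for first order equations in Shkarin \cite{sh}; see also \cite{hj}.

Identify $H$ with the Hilbert sum $\R\oplus\bigoplus_{j\ge1}\ell^2$ and write $x=(x_0,x_1,x_2,\dots)$. Let $(I_j)$ list the compact intervals with rational endpoints, each of them infinitely often. Put
$$\eps_j=2^{-j-1}C_0^{-1}\min_{s\in I_j}(1+s^2)^{-1},$$
and let $W_j$ be given by Lemma \ref{block} for $I_j$ and $M_j=j/\eps_j$. Define
$$U(x)=3+\arctan x_0+\sum_{j\ge1}\eps_jW_j(x_0,x_j).$$
By Lemma \ref{block}(a), $U$ is positive, bounded and of class $C^{1,\omega}$, and
$$\frac{\partial U}{\partial x_0}\ge\frac1{2(1+x_0^2)}>0.$$

Suppose that $x$ is a minimizer for some $\Theta$ and $b$. Then $x$ is of class $C^2$ and $\ddot x_0=b\,\partial U/\partial x_0>0$. Restrictions of minimizers are minimizers. After shrinking $\Theta$ we may therefore assume that $\dot x_0$ does not vanish and that $x_0(\Theta)$ has rational endpoints.

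Choose $j$ with $I_j=x_0(\Theta)$, so large that $|\dot x_0|$ and $b$ take their values in $[1/j,j]$. Keeping the other components fixed, we see that $x_j$ is a minimizer of
$$\int_\Theta\Bigl[\tfrac12|\dot x_j|^2+\eps_jb(t)\,W_j(x_0(t),x_j)\Bigr]dt.$$
Since $\eps_jb$ takes its values in $[1/M_j,M_j]$, this contradicts Lemma \ref{block}(b) with $\sigma=x_0$. \qed

\end{document}
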